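\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Learning quantum circuits of $T$-depth one\\ by counting Bell differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Cheng stated that an $n$-qubit circuit of $T$-depth one and full
$T$-rank, with $k$ $T$ gates, can be learned on the computational basis with
$O(3^kn)$ queries in time $O(n^3+3^kn)$. We give a short, self-contained proof
of a stronger statement. Apply the circuit to both halves of a random Bell
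state, measure in the Bell basis, and repeat with the same input. The
difference of the two outcomes is a sum in which the rotation axis of each $T$
gate occurs independently with probability $1/4$. The axes are therefore the
most frequent nonzero differences, and undoing their rotations leaves a Clifford
circuit. This learns the target on all inputs, without the rank assumption,
with $O((4/3)^kn)$ queries and within the original time bound. Intersecting
subspaces in place of counting gives $O(n\log n)$ queries and polynomial time
for every $k\le n$, at constant failure probability.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that we may run a quantum circuit $U$ on states of our
choice but may not look inside it. How many runs, and how much computation, does
it take to write down a circuit that does the same thing? For a general
$n$-qubit unitary the cost is exponential in $n$, so one looks for classes of
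circuits whose structure helps.

Clifford circuits form the basic such class. Low learned them with $O(n)$
queries to the circuit and its inverse, and showed that linearly many queries
are needed~\cite{Low09}. Montanaro learned their output states from differences
of Bell measurement outcomes~\cite{Mon17}. Skaras and Ginsparg dispensed with
the inverse in Low's result by running the circuit on both halves of a Bell
state~\cite{SG25}. States prepared with $O(\log n)$ additional non-Clifford
gates can also be learned efficiently~\cite{GIKL25,LOH24}.

The next class of circuits has one layer of the gate
$T=\operatorname{diag}(1,e^{i\pi/4})$. As permutations of the qubits are
Clifford, such a circuit of \emph{$T$-depth one} can be written as
\begin{equation}\label{eq:U}
U=C_2\,T_{[k]}\,C_1,\qquad T_{[k]}=T^{\otimes k}\otimes I^{\otimes(n-k)},
\end{equation}
with Clifford circuits $C_1,C_2$. The main theorem of Lai and
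Cheng~\cite{LC22} concerns circuits of \emph{full $T$-rank}, a condition on the
stabilizers of $C_1\ket{0^n}$. It states that $O(3^kn)$ queries and time
$O(n^3+3^kn)$ suffice to find, with probability at least $1-3e^{-n}$, a circuit
that agrees with $U$ on the computational basis. Their argument expands
$U\ket{0^n}$ as a signed mixture of $3^k$ stabilizer states. It then derives the
Bell and Pauli statistics of this mixture and searches for its generators.

Haug~\cite{Hau26} and Aguilar, Jerbi, Eisert, and Bittel~\cite{AJEB26} recently
learned all circuits~\eqref{eq:U}, on all inputs, in polynomial time. Haug's
query bound is $O(n^2+\log\delta^{-1})$ for failure probability $\delta$. Both
works view the Choi state of $U$ as a product state hidden by a Clifford
circuit. They remove its stabilizers and compute the quadratic equations obeyed
by its Bell samples. A structure theorem for these equations then yields the
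factors, which are identified by tomography and converted back to a circuit.

We give an elementary proof of the following theorem. Throughout, $\simeq$
denotes equality up to a global phase, which no query can detect.

\begin{theorem}[Learning $T$-depth one circuits]\label{thm:main}
Let $U$ be of the form~\eqref{eq:U}, with $C_1$, $C_2$, and $k$ unknown. With
$O((4/3)^kn)$ queries to $U$ and in time $O(n^3+(4/3)^kn^2)$, one can find a
circuit $\hat U$ of $T$-depth one such that $\hat U\simeq U$, with probability
at least $1-2e^{-n}$.
\end{theorem}

Since $2(4/3)^kn^2\le n^3+(16/9)^kn$, the running time is $O(n^3+3^kn)$.
Theorem~\ref{thm:main} thus contains the theorem of Lai and Cheng with all of
its bounds. No access to $U^\dag$, $U^*$, or controlled-$U$ is used.

The proof applies the experiment of Skaras and Ginsparg to $U$ itself. Two
copies of a Clifford circuit merely relabel the Bell states. Two copies of $T$
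either fix a two-qubit Bell state or randomize one bit of its label. So the
experiment behaves as a classical affine map with one independent source of
noise for each $T$ gate (Lemma~\ref{lem:key}), and the directions of the noise
can be read from a histogram. This observation is our contribution. It takes the
place of the stabilizer expansion of~\cite{LC22}, and of the stabilizer removal,
quadratic structure theory, and tomography of~\cite{Hau26,AJEB26}.

The other ingredients are known, and we include their short proofs. Taking
differences to cancel an unknown shift is Montanaro's idea~\cite{Mon17}. The
Clifford learner is that of~\cite{SG25}. Removing the learned rotations to leave
a Clifford circuit is also the last step in~\cite{Hau26}.

The same lemma gives a polynomial-time algorithm for all $k$
(Theorem~\ref{thm:poly}). At constant failure probability it lowers Haug's
query bound from $O(n^2)$ to $O(n\log n)$. Table~\ref{tab} compares the results.

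Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:cl} treats Clifford
circuits. Section~\ref{sec:char} computes the effect of the $T$ layer.
Section~\ref{sec:learn} gives the learning algorithms, and
Section~\ref{sec:disc} discusses their scope.

\begin{table*}[t]
\centering
\begin{tabular}{l|c|c|c}
\hline\hline
Target & Queries & Time & Failure probability\\
\hline
Clifford circuits \cite{SG25} & $4n+3$ & $O(n^3)$ & $0$\\
$T$-depth one, full $T$-rank, on the computational basis \cite{LC22}
 & $O(3^kn)$ & $O(n^3+3^kn)$ & $3e^{-n}$\\
$T$-depth one \cite{Hau26} & $O(n^2+\log\delta^{-1})$ & polynomial & $\delta$\\
$T$-depth one (Theorem~\ref{thm:main})
 & $O((4/3)^kn)$ & $O(n^3+(4/3)^kn^2)$ & $2e^{-n}$\\
$T$-depth one (Theorem~\ref{thm:poly})
 & $O(n\log(n/\delta))$ & $O(n^4\log(n/\delta))$ & $\delta\ge e^{-n}$\\
\hline\hline
\end{tabular}
\vspace{0.5em}
\caption{Bounds for learning $n$-qubit circuits with $k$ $T$ gates.}
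\label{tab}
\end{table*}

\section{Preliminaries}\label{sec:pre}

A query applies $U$ to $n$ qubits chosen by the learner. Time counts queries,
one- and two-qubit gates, single-qubit measurements, and classical steps.

\subsection{Pauli operators and Clifford circuits}

Label the tensor products of $I,X,Y,Z$ as $\sigma_a$, $a\in\F^{2n}$, in the
usual way, so that $\sigma_a\sigma_b\simeq\sigma_{a+b}$. A subscript $j$ on a
gate names the qubit it acts on, and $z_j$ is the label of $Z_j$. A unitary $C$
is \emph{Clifford} if
\[
C\sigma_aC^\dag=\pm\sigma_{F_Ca}\quad\text{for all }a,
\]
where $F_C$ is an invertible linear map. Up to phase, these are the circuits
made of $H$, $S=T^2$, and CNOT gates.

If $F_C=I$, then $C$ is a Pauli operator up to phase. Indeed, $C$ commutes with
each $X_j$ and $Z_j$ up to sign, and some $\sigma_p$ has the same $2n$ signs.
Then $\sigma_pC$ commutes with every matrix and is a scalar.

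We need the standard Gaussian elimination for Pauli operators
(see, e.g., \cite{AG04}).

\begin{lemma}\label{lem:syn}
Each of the following can be found in time $O(n^3)$, as a Clifford circuit of
$O(n^2)$ gates.
\begin{enumerate}
\item Given commuting Pauli operators $g_1,\dots,g_k$ with independent labels,
a circuit $B$ with $BZ_jB^\dag=\pm g_j$ for $j\le k$.
\item Given $F_C$, a circuit $D$ with $F_D=F_C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build the inverse circuit by conjugating the given operators gate by gate,
ignoring signs.

1) Suppose that $g_i=Z_i$ for $i<j$. Then $g_j$ has only $I$ or $Z$ on the
first $j-1$ qubits, and by independence it is nontrivial on the rest.
Single-qubit gates and a swap on the rest make it a product of $Z$'s that
includes $Z_j$. CNOT gates with target $j$ remove the other factors. None of
these gates moves $Z_1,\dots,Z_{j-1}$.

2) Apply 1) to $g_j=CZ_jC^\dag$, $j\le n$, and carry along $h_j=CX_jC^\dag$.
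The commutation relations now force $h_j\simeq X_j\prod_iZ_i^{M_{ij}}$ with $M$
symmetric. Gates $S$ and controlled-$Z$ clear $M$ and fix every $Z_j$.

In both cases there are $O(n^2)$ gates, each updating $O(n)$ bits.
\end{proof}

\subsection{Bell states}

For an $n$-qubit operator $A$, let
$\kket{A}=2^{-n/2}\sum_{v\in\{0,1\}^n}A\ket v\otimes\ket v$. Comparing
coefficients gives
\begin{equation}\label{eq:vec}
(G\otimes G)\kket{A}=\kket{GAG^\top}.
\end{equation}
The states $\kket{\sigma_a}$ form the orthonormal \emph{Bell basis}. Each is a
product of $n$ Bell pairs, so preparing one, or measuring in this basis, takes
time $O(n)$.

\section{Learning Clifford circuits}\label{sec:cl}

The results of this section are due to Skaras and Ginsparg~\cite{SG25}.

\begin{definition}
The \emph{twin experiment} for a unitary $G$ at $a\in\F^{2n}$ prepares
$\kket{\sigma_a}$, applies $G\otimes G$, and measures in the Bell basis. It uses
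two queries and returns a label in $\F^{2n}$.
\end{definition}

\begin{lemma}\label{lem:affine}
For every Clifford $C$ there is a label $c$ such that
$(C\otimes C)\kket{\sigma_a}\simeq\kket{\sigma_{F_Ca+c}}$ for all $a$.
\end{lemma}
\begin{proof}
Since $\sigma_a^*=\pm\sigma_a$, the complex conjugate $C^*$ is Clifford with
$F_{C^*}=F_C$. Hence $CC^\top=C(C^*)^{-1}\simeq\sigma_c$ for some $c$. Now
use~\eqref{eq:vec} and $C\sigma_aC^\top=(C\sigma_aC^\dag)(CC^\top)$.
\end{proof}

\begin{corollary}\label{cor:cl}
A circuit for an unknown Clifford $C$ can be found up to phase, with certainty,
using $4n+3$ queries and time $O(n^3)$.
\end{corollary}
\begin{proof}
The twin experiments at $0$ and at the $2n$ unit vectors give $c$ and $F_C$.
Lemma~\ref{lem:syn} gives $D$ with $F_D=F_C$, so $D^\dag C\simeq\sigma_p$ for
some $p$. One more query prepares $\kket{D^\dag C}$, and a Bell measurement
returns $p$. Output $D\sigma_p$.
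\end{proof}

\section{Characterizing circuits of $T$-depth one}\label{sec:char}

Fix $U$ as in~\eqref{eq:U}. For $j\le k$, the Pauli operator
$Q_j=C_2Z_jC_2^\dag$ has label $q_j=F_{C_2}z_j$. We call $q_1,\dots,q_k$ the
\emph{axes} of $U$. They are linearly independent, and the $Q_j$ commute.

\begin{definition}
A \emph{difference at $a$} is the sum in $\F^{2n}$ of the outcomes of two twin
experiments for $U$ at the same $a$. A \emph{random difference} is a difference
at a fresh, uniformly random $a$.
\end{definition}

\begin{lemma}\label{lem:key}
For each $a$ there is a set $J(a)\subseteq\{1,\dots,k\}$ such that a difference
at $a$ is uniform on
\[
V(a)=\spn\{q_j:j\in J(a)\}.
\]
If $a$ is uniform, then $J(a)$ is a uniformly random subset. Hence a random
difference is distributed as
\begin{equation}\label{eq:law}
\xi_1q_1+\dots+\xi_kq_k,
\end{equation}
where the $\xi_j$ are independent bits with $\Pr\{\xi_j=1\}=1/4$.
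\end{lemma}
\begin{proof}
We follow the state through the three stages of $U\otimes U$. By
Lemma~\ref{lem:affine}, the first stage produces a Bell state
$\kket{\sigma_b}$, and $a\mapsto b$ is a bijection. Let $J(a)$ be the set of
positions $j\le k$ where $\sigma_b$ has $I$ or $Z$. If $a$ is uniform, so is
$b$, and so is $J(a)$.

For the second stage, $T^\top=T$, and multiplying $2\times2$ matrices gives
\[
TPT=\begin{cases}e^{i\pi/4}P,&P\in\{X,Y\},\\ SP,&P\in\{I,Z\}.\end{cases}
\]
As $S\simeq(I-iZ)/\sqrt2$, it follows that
\[
T_{[k]}\,\sigma_b\,T_{[k]}^\top\simeq
\Bigl(\prod_{j\in J(a)}\frac{I-iZ_j}{\sqrt2}\Bigr)\sigma_b .
\]
By~\eqref{eq:vec}, the state is now a superposition, with amplitudes of equal
modulus, of the Bell states labeled by $b+\spn\{z_j:j\in J(a)\}$.

By Lemma~\ref{lem:affine}, the third stage relabels these states by an affine
map whose linear part sends $z_j$ to $q_j$. So the outcome is uniform on a coset
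of $V(a)$ determined by $a$, and the sum of two independent outcomes is uniform
on $V(a)$.

Finally, each $j$ independently lies in $J(a)$ with probability $1/2$, and then
$q_j$ enters the sum with probability $1/2$.
\end{proof}

\begin{example}
Let $U=\mathrm{CNOT}\,(T\otimes T)\,C_1$ for any two-qubit Clifford $C_1$. The
axes are the labels of $ZI$ and $ZZ$. A random difference is $II$, $ZI$, $ZZ$,
or $IZ$ with probability $\frac9{16}$, $\frac3{16}$, $\frac3{16}$, or
$\frac1{16}$, respectively.
\end{example}

The axes do not determine the signs of the $Q_j$, but the signs are not needed.

\begin{lemma}\label{lem:cancel}
Let $B$ be a Clifford circuit that conjugates $Z_1,\dots,Z_k$ to
$Q_1,\dots,Q_k$, up to order and signs. Let $R=BT_{[k]}B^\dag$. Then $R^\dag U$
is Clifford.
\end{lemma}
\begin{proof}
Since $T\simeq e^{-i\pi Z/8}$,
\[
R^\dag\simeq\prod_{j}e^{\pm i\pi Q_j/8},\qquad
U\simeq\Bigl(\prod_{j}e^{-i\pi Q_j/8}\Bigr)C_2C_1 .
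\]
All these exponentials commute. The two with index $j$ multiply to $I$ or to
$e^{-i\pi Q_j/4}\simeq C_2S_jC_2^\dag$, which is Clifford.
\end{proof}

\section{Learning circuits of $T$-depth one}\label{sec:learn}

\subsection{Finding the axes by counting}

Algorithm~\ref{alg} finds $k$, then the axes, and then the remaining Clifford
circuit. If a step cannot be carried out, which happens only after an unlucky
sample, it stops and reports failure.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{An oracle for $U$ of the form~\eqref{eq:U}.}
\KwOut{A circuit $\hat U$ of $T$-depth one.}
1) Draw $6n$ random differences. Let $r$ be the dimension of their span.\;
2) Draw $N=\lceil54n(4/3)^{r}\rceil$ new random differences. Let
$\hat q_1,\dots,\hat q_r$ be the $r$ most frequent nonzero values.\;
3) By Lemma~\ref{lem:syn}, find $B$ with $BZ_jB^\dag=\pm\sigma_{\hat q_j}$ for
$j\le r$. Set $R=BT_{[r]}B^\dag$.\;
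4) By Corollary~\ref{cor:cl}, learn a Clifford circuit $C\simeq R^\dag U$.
Output $\hat U=RC$.\;
\caption{Learning a circuit of $T$-depth one}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 finds $k$.} All differences lie in $V=\spn\{q_1,\dots,q_k\}$, so
$r\le k$ always. If $r<k$, some nonzero linear functional on $V$ vanishes on all
$6n$ samples. A fixed nonzero functional equals $1$ on some $q_j$. Conditioning
on the bits other than $\xi_j$ in~\eqref{eq:law}, we see that it vanishes on one
sample with probability at most $3/4$. Therefore
\[
\Pr\{r<k\}\le2^n(3/4)^{6n}<e^{-n}.
\]

\emph{Step 2 finds the axes.} Suppose that $r=k$, and let $\theta=(3/4)^k$.
By~\eqref{eq:law}, a sum of $w$ distinct axes has probability $\theta/3^w$. So
an axis $q$ has probability $p_q=\theta/3$, while a nonzero $u\in V$ that is not
an axis has probability $p_u\le\theta/9$. Let $N_q$ and $N_u$ be their counts.
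Markov's inequality gives
\begin{align*}
\Pr\{N_u\ge N_q\}&\le\mathbb E\,2^{N_u-N_q}=(1+p_u-p_q/2)^N\\
&\le(1-\theta/18)^N\le e^{-3n}.
\end{align*}
There are at most $k2^k\le e^{2n}$ pairs $(q,u)$. So the selected values are
exactly the axes, except with probability $e^{-n}$.

\emph{Steps 3 and 4 then make no error.} By Lemma~\ref{lem:cancel}, $R^\dag U$
is Clifford. A query to it is a query to $U$ followed by the known circuit
$R^\dag$. Corollary~\ref{cor:cl} thus gives
$\hat U=BT_{[k]}(B^\dag C)\simeq U$. The total failure probability is at most
$2e^{-n}$.

\emph{Cost.} As $r\le k$, the number of queries is always at most
$4(6n+N)+4n+3=O((4/3)^kn)$. Drawing the samples of Step 2 and counting them by
radix sort takes time $O(Nn)$. The other steps take time $O(n^3)$, which
includes the $4n+3$ uses of the $O(n^2)$-gate circuit $R^\dag$.
\end{proof}

\textbf{Remark:} The theorem of~\cite{LC22} restricts the inputs on which
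$\hat U$ must be correct, not the inputs on which $U$ may be queried. The
algorithm given there queries only $\ket{0^n}$, but that cannot suffice for the
stated conclusion. The circuits $U$ and $U\cdot\mathrm{CNOT}_{1,2}$ have the
same state before the $T$ layer on input $\ket{0^n}$. So they have the same
output on it, and both have full $T$-rank if one does. Yet their outputs on
$\ket{10\cdots0}$ are orthogonal. Moreover, queries on basis states cannot tell
$U$ from $UZ_1$. Some queries in superposition are therefore needed to obtain
$\hat U\ket v=U\ket v$ with a phase common to all $v$.

\subsection{Finding the axes when there are many $T$ gates}

Theorem~\ref{thm:main} used only the distribution~\eqref{eq:law}. The subspaces
$V(a)$ allow us to remove the exponential dependence on $k$. As in group
testing, a few random subsets suffice to separate all the axes.

\begin{theorem}\label{thm:poly}
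Let $U$ be as in Theorem~\ref{thm:main}, and let $e^{-n}\le\delta\le1/2$. With
$O(n\log(n/\delta))$ queries and in time $O(n^4\log(n/\delta))$, one can find a
circuit $\hat U\simeq U$ of $T$-depth one with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Choose $m=\lceil4\ln(2n^2/\delta)\rceil$ independent uniform labels $a_t$, and
let $V_t=V(a_t)$. At each $a_t$, draw $s=n+\lceil\log_2(2m/\delta)\rceil=O(n)$
differences. As $V_t$ has fewer than $2^n$ hyperplanes, they fail to span it
with probability at most $2^{n-s}\le\delta/(2m)$. So we know all the $V_t$,
except with probability $\delta/2$.

By Lemma~\ref{lem:key}, except with probability $k^2(3/4)^m\le\delta/2$, every
axis lies in some $V_t$, and for all $i\ne j$ some $V_t$ contains $q_i$ but not
$q_j$. Assume that neither failure occurs.

We find the axes one at a time. Let $L$ be the span of those found so far, and
set $W=V_1+\dots+V_m$, the span of all axes. If $W=L$, we have them all.
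Otherwise, for $t=1,\dots,m$, replace $W$ by $W\cap V_t$ unless
$W\cap V_t\subseteq L$. Throughout, $W\not\subseteq L$, and $W$ is spanned by
axes because the axes are independent. The final $W$ thus contains an axis
$q_i\notin L$. Since $q_i$ was in $W$ at every stage, we intersected with every
$V_t$ that contains $q_i$. These intersections exclude all other axes, so
$W=\{0,q_i\}$.

There are $k\le n$ such passes, each taking time $O(mn^3)$ by Gaussian
elimination. Finish with Steps 3 and 4 of Algorithm~\ref{alg}.
\end{proof}

\section{Discussions}\label{sec:disc}

The proof is short because it uses the freedom to choose the input. On a Bell
state shared by two copies of the circuit, the first Clifford stage only
permutes the inputs, so no rank condition on it is needed. Each $T$ gate then
contributes a single axis, and no other randomness has to be separated from
these contributions.

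The same feature limits the method. It does not learn a state from copies of
that state alone, as the algorithms of~\cite{LC22,Hau26,AJEB26} do. It also does
not cover the noncommuting rotations treated in~\cite{AJEB26}.

At constant failure probability, Theorem~\ref{thm:poly} is within a logarithmic
factor of the linear lower bound for Clifford circuits~\cite{Low09}. We do not
know whether $O(n)$ queries and polynomial time suffice for every $k$, or
whether twin experiments can learn circuits of $T$-depth two.

\end{document}
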